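\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bc}{\mathbf c}
\newcommand{\sa}{\mathbf a}
\newcommand{\br}{\mathbb R}
\newcommand{\BI}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\OCal}{\mathcal O}
\newcommand{\SCal}{\mathcal S}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Iteration Complexity of Accelerated Adaptive Cubic Regularization with Random Sampling}
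\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a smooth convex function that is an average of many possibly nonconvex components. The main theorem of Chen, Jiang, Lin and Zhang states that an accelerated adaptive cubic regularization method, with sub-sampled Hessians and inexactly solved subproblems, finds an $\epsilon$-optimal point in $\OCal(\epsilon^{-1/3})$ iterations with high probability. We derive this bound from two short lemmas, under the same assumptions and with an explicit iteration count that is no larger. The simplification comes from the sign of the Hessian error. The method shifts the sampled Hessian so that the error is positive semidefinite, and such an error can only help a step pass the tests that control the regularization parameter. The method needs a correction: as printed, its inner loop can run forever on a one-dimensional problem. We prove the theorem for the method that discards the offending step. The same proof gives the worst-case bound $\OCal(\epsilon^{-5/6}\log(\epsilon^{-1}))$, without the original requirement that every component be convex.
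\end{abstract}

\section{Introduction}

This paper concerns the \emph{finite-sum} problem
\begin{equation}\label{prob}
f^\star:=\min_{\x\in\br^d} f(\x),\qquad f(\x)=\frac1n\sum_{j=1}^n f_j(\x),
\end{equation}
in which the components $f_j$ are smooth and only their average $f$ has to be convex. For large $n$, forming the Hessian is the expensive part of a Newton-type step, and it is common to estimate it from a random sample of the components.

\citet{CJLZ} combined such sampling with two other features: \emph{acceleration}, and \emph{adaptive} choice of the regularization parameters. Their main result, Theorem~4.5, is an iteration bound of $\OCal(\epsilon^{-1/3})$ with high probability. (We use the numbering of the arXiv version.) Besides matrix concentration, its proof uses four lemmas, an intermediate theorem and two lemmas imported from \citet{JLZ}. Three of the lemmas each carry out a case analysis that weighs the Hessian error against the length of the step. This suggests a question:
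\begin{quote}
\textit{How much of the analysis depends on the size of the Hessian error?}
\end{quote}
We show that only one estimate does. Let $\s$ be a cubic step from $\y$ with parameter $\sigma$, and let $E$ be the error in the model Hessian. Then
\begin{equation}\label{idea}
\nabla f(\y+\s)=-(E+\sigma\|\s\|\BI)\,\s+\OCal(\|\s\|^2).
\end{equation}
With high probability $E\succeq0$, so $E$ can be dropped after taking the inner product with $-\s$. Hence $\sigma$ obeys the same bound as with exact Hessians. Once $\sigma$ is bounded, taking norms in \eqref{idea} gives $\|\nabla f(\y+\s)\|=\OCal(\|\s\|^2)$. These two facts are all that Nesterov's acceleration argument requires. We also need no estimate of the function value reached in the first phase of the method, which is the main work in Theorem~4.4 of \citet{CJLZ}.

The theorem cannot be proved for the pseudo-code exactly as printed, because its inner loop need not terminate (Proposition~\ref{prop:loop}). We therefore discard a step that fails the test of that loop, where the printed method keeps it. Section~\ref{sec:alg} describes this correction and three minor conventions. For the corrected method we obtain the whole statement (Theorem~\ref{thm:main}): nonconvex components, uniform or non-uniform sampling, inexact subproblems, and arbitrary initial regularization parameters. The worst-case bound (Theorem~\ref{thm:worst}) follows by replacing one lemma.

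\subsection{Examples}
Regularized least squares and regularized logistic regression are instances of \eqref{prob} with convex components. For an instance with nonconvex components, take
\[
f_j(\x)=\tfrac12\x^\top(\mu\BI-\sa_j\sa_j^\top)\x+\mathbf b^\top\x,\qquad \mu\ge\Big\|\frac1n\sum_{j=1}^n\sa_j\sa_j^\top\Big\|,
\]
which arises in principal component analysis; see \citet[Section~1.1]{CJLZ}. Here $f$ is convex, while $f_j$ is nonconvex if $\|\sa_j\|^2>\mu$. Both of our theorems allow such components.

\subsection{Related Works}
\citet{NP} established the global complexity of cubic regularization, and \citet{N08} accelerated it to $\OCal(\epsilon^{-1/3})$. \citet{CGT} analyzed an adaptive version without acceleration, and we count unsuccessful iterations in their manner. Adaptive accelerated versions were given by \citet{GN} and \citet{JLZ}; the method studied here descends from the latter. Our Lemma~\ref{lem:acc} is Nesterov's estimating-function argument in the form used by \citet{JLZ}. We only shorten it and prove its two auxiliary inequalities on the spot. Discarding a step and recomputing the base point is the usual way to backtrack in accelerated methods \citep{N13,GN}.

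For inexact Hessians, \citet{GLZ} already assumed that the error is positive semidefinite and used this to make the cubic model an upper bound on $f$. \citet{CJLZ} arrange the same property, but use it only to make the model convex. Our simplification is to use it in both tests that control $\sigma$. The sampling schemes are those of \citet{XRM}. The bound on a gradient-proportional tolerance in terms of the step length comes from \citet{CJLZ}; see also \citet{BGM}.

We know of no other proof of the theorem of \citet{CJLZ}, but there are related results for other methods. \citet{SLJ}, \citet{AKDGT} and \citet{KZAT} accelerate inexact cubic steps when a bound on the Lipschitz constant of the Hessian is known. For Hessian errors of norm at most $\Delta$, \citet{CLLLZ} obtain the optimal complexity $\OCal(\epsilon^{-2/7}+\sqrt{\Delta/\epsilon})$, and \citet{AADTGK} obtain it without problem parameters. These bounds are better than $\OCal(\epsilon^{-1/3})$ when $\Delta$ is small enough. They concern extragradient methods and require a finer count of several kinds of iterations. \citet{D26} reaches $\OCal(\epsilon^{-1/3})$ with one linear solve per iteration, using a step size that depends on problem constants.

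\subsection{Notations and Organization}
Bold letters are vectors, $\|\cdot\|$ is the Euclidean or spectral norm, $\BI$ is the identity matrix, and $\succeq$ is the semidefinite order. Constants in $\OCal(\cdot)$ do not depend on $\epsilon$.

Section~\ref{sec:pre} gives the assumptions and the sampling bound, and Section~\ref{sec:method} gives the method. Sections~\ref{sec:prob} and~\ref{sec:worst} prove the probabilistic and the worst-case bound. The lemmas are proved in the appendix. Apart from standard matrix concentration, the whole proof of the main theorem is in Section~\ref{sec:prob} and Appendix~\ref{app:prob}.

\section{Preliminaries}\label{sec:pre}
The setting in this section is that of \citet{CJLZ}.

\subsection{Assumptions}
For $\epsilon\in(0,1)$, a point $\x$ is called \emph{$\epsilon$-optimal} if $f(\x)-f^\star\le\epsilon$ or $\|\nabla f(\x)\|^2\le\epsilon$. The following assumption is in force throughout.

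\begin{assumption}\label{ass}
The function $f$ is convex and has a minimizer $\x^\star$. Each $f_j$ is twice differentiable, with an $L_j$-Lipschitz gradient and a $\rho_j$-Lipschitz Hessian.
\end{assumption}

Put $L=\max_jL_j$, $\bar L=\frac1n\sum_jL_j$ and $\bar\rho=\frac1n\sum_j\rho_j$. Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
\big|f(\y+\s)-f(\y)-\s^\top\nabla f(\y)-\tfrac12\s^\top\nabla^2f(\y)\s\big|&\le\tfrac{\bar\rho}6\|\s\|^3,\\
\big\|\nabla f(\y+\s)-\nabla f(\y)-\nabla^2f(\y)\s\big\|&\le\tfrac{\bar\rho}2\|\s\|^2.
\end{aligned}
\end{equation}
The cubic model at a \emph{base point} $\y$, with a symmetric matrix $H$ and a parameter $\sigma>0$, is
\[
m(\s;\y,\sigma)=f(\y)+\s^\top\nabla f(\y)+\tfrac12\s^\top H\s+\tfrac\sigma3\|\s\|^3 .
\]
We write $m(\s)$ when $\y$ and $\sigma$ are clear. Let $\x_0$ and $\sigma_0$ be the initial point and parameter. The model is coercive, and only finitely many matrices $H$ can be sampled at $\x_0$. So we may fix $D$ such that, for each of them,
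\begin{equation}\label{level}
m(\s;\x_0,\sigma_0)\le f(\x_0)\quad\Longrightarrow\quad\|\x_0+\s-\x^\star\|\le D .
\end{equation}

\subsection{Random Sampling}
Given a base point $\y$ and a \emph{tolerance} $\hat\epsilon\in(0,1]$, draw a collection $\SCal$ of indices with probabilities $p_j$, and set
\begin{equation}\label{sample}
\tilde H=\frac1{|\SCal|}\sum_{j\in\SCal}\frac{\nabla^2f_j(\y)}{np_j},\qquad H=\tilde H+\hat\epsilon\,\BI .
\end{equation}
In \emph{uniform} sampling, $p_j=1/n$, the draws are made with or without replacement, and we put $B=L$. Without replacement, the sample size is capped at $n$, where $\tilde H$ is exact. In \emph{non-uniform} sampling, the draws are independent, $p_j$ is proportional to $\|\nabla^2f_j(\y)\|$, and we put $B=\bar L$. If all these norms vanish, we take $\tilde H=0$. For $f_j(\x)=\phi_j(\sa_j^\top\x)$, the weights are $|\phi_j''(\sa_j^\top\y)|\,\|\sa_j\|^2$.

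In both schemes each summand in \eqref{sample} has mean $\nabla^2f(\y)$ and norm at most $B$. Thus every sample satisfies
\begin{equation}\label{Hbound}
\|H\|\le L+1 .
\end{equation}
We call a sample \emph{accurate} if $\|\tilde H-\nabla^2f(\y)\|\le\hat\epsilon$, or equivalently if
\begin{equation}\label{sign}
0\preceq E\preceq2\hat\epsilon\,\BI,\qquad\text{where } E:=H-\nabla^2f(\y).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\delta\in(0,1)$. A sample of size $|\SCal|\ge4B^2\hat\epsilon^{-2}\log(2d/\delta)$ is accurate with probability at least $1-\delta^2/2$.
\end{lemma}

This is a matrix Hoeffding inequality. It covers the sample sizes that \citet{CJLZ} take from \citet{XRM}, for which they state the failure probability $\delta$.

\section{Accelerated Adaptive Cubic Regularization with Sub-Sampling}\label{sec:method}

\subsection{The Algorithm}\label{sec:alg}
Algorithm~\ref{alg} has two phases. Phase~I takes one successful cubic step, and Phase~II accelerates from the resulting point. We first describe the ingredients.

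\textbf{Constructing the cubic model}: The $k$-th matrix $H$ of the run is drawn according to \eqref{sample}, with fresh randomness and with a size allowed by Lemma~\ref{lem:sample} for $\delta=\delta_k$. The confidence parameters $\delta_1,\delta_2,\ldots\in(0,1)$ are fixed in advance.

\textbf{Solving the cubic model}: An \emph{iteration} computes one approximate minimizer of the model, in the following sense, and tests it.

\begin{condition}\label{cond}
A \emph{trial step} is a vector $\s$ with $m(\s)\le f(\y)$ and
\[
\|\nabla m(\s)\|=\big\|\nabla f(\y)+H\s+\sigma\|\s\|\s\big\|\le\kappa_\theta\min\{\|\s\|^2,\|\nabla f(\y)\|\}.
\]
\end{condition}

The algorithm stops at any stationary base point, so trial steps are nonzero. To \emph{raise} $\sigma$ means to replace it by any number in $[\gamma_1\sigma,\gamma_2\sigma]$.

\textbf{Solving the auxiliary model}: Let $A_l=l(l+1)(l+2)/6$. Given the iterates $\bar\x_0,\ldots,\bar\x_l$ and the \emph{current} value of a second parameter $\varsigma$, define
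\[
\psi_l(\z)=\sum_{i=1}^l(A_i-A_{i-1})\big[f(\bar\x_i)+(\z-\bar\x_i)^\top\nabla f(\bar\x_i)\big]+\frac\varsigma6\|\z-\bar\x_0\|^3 .
\]
If $\bc$ is the gradient of the affine part, the minimizer is $\bar\x_0-\sqrt{2/(\varsigma\|\bc\|)}\,\bc$, or $\bar\x_0$ when $\bc=0$.

\begin{algorithm}[t]
\caption{Accelerated adaptive cubic regularization with sub-sampling, corrected}\label{alg}
\textbf{Input:} $\x_0$; $\sigma_0\ge\sigma_{\min}>0$; $\varsigma_0,\eta>0$; $\gamma_2\ge\gamma_1>1$; $\gamma_3>1$; $\kappa_\theta\in(0,1)$; $(\delta_k)_{k\ge1}$; $\tau\in\{0,\epsilon\}$.

\smallskip
\textbf{Phase I.} Set $\y=\x_0$ and $\sigma=\sigma_0$. Sample $H$ with tolerance $\epsilon_0=\min\{1,\|\nabla f(\x_0)\|/3\}$. Compute trial steps, raising $\sigma$ after each failure, until
\begin{equation}\label{T1}
f(\y+\s)<m(\s).\tag{T1}
\end{equation}
Set $\bar\x_0=\x_0+\s$, $\epsilon^I=\min\{\epsilon_0,\|\nabla f(\bar\x_0)\|/6\}$, $l=0$ and $\varsigma=\varsigma_0$.

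\smallskip
\textbf{Phase II.} Repeat the following steps.
\begin{enumerate}
\item Set $\z=\argmin\psi_l$ and $\y=\frac l{l+3}\bar\x_l+\frac3{l+3}\z$. Sample $H$ with tolerance $\min\{\epsilon^I,\|\nabla f(\y)\|/4\}$.
\item Compute trial steps, raising $\sigma$ after each failure, until
\begin{equation}\label{T2}
-\s^\top\nabla f(\y+\s)\ge\eta\|\s\|^3.\tag{T2}
\end{equation}
\item With the candidate $\bar\x_{l+1}=\y+\s$, test whether
\begin{equation}\label{T3}
\min\psi_{l+1}\ge A_{l+1}f(\bar\x_{l+1}).\tag{T3}
\end{equation}
If so, \emph{accept}: increase $l$ by one and replace $\sigma$ by any number in $[\sigma_{\min},\sigma]$.\\
If not, \emph{reject}: discard the candidate and multiply $\varsigma$ by $\gamma_3$.
\end{enumerate}
\textbf{Output:} Stop early as soon as a base point or an iterate $\bar\x_l$ has $\|\nabla f\|^2\le\tau$, and return that point as $\x_{out}$. Otherwise $\x_{out}$ is the current $\bar\x_l$.
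\end{algorithm}

\textbf{The correction}: When \eqref{T3} fails, Algorithm~3 of \citet{CJLZ} keeps the candidate and multiplies $\varsigma$ by $\gamma_3$ until \eqref{T3} holds. Their Lemma~4.3 asserts that this happens once the new value $\varsigma_l$ is large. Its proof, however, ends with a condition on $\varsigma_{l-1}$, the value that produced the base point. This gap cannot be closed.

\begin{proposition}\label{prop:loop}
There is an instance with $n=d=1$ satisfying Assumption~\ref{ass}, and a choice of input parameters, with the following property. For every $\epsilon<0.01$, the method as printed in \citet{CJLZ}, with exact subproblem solutions, increases $\varsigma$ forever and has no $\epsilon$-optimal iterate.
\end{proposition}

We also adopt three minor conventions.
\begin{enumerate}
\item Where the indices in their pseudo-code and their proofs differ, we follow the proofs. In particular, the tolerance uses the gradient at the base point being sampled.
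\item They add the constant $f(\bar\x_0)$ to $\psi_l$. We omit it, since it makes \eqref{T3} change when a constant is added to $f$.
\item We apply the early stop to base points too. Their worst-case proof uses a lower bound on the gradient there. Their threshold is $\tau=\epsilon$; the option $\tau=0$ gives a guarantee purely in function value.
\end{enumerate}

\subsection{Overview of the Analysis}
The test \eqref{T3} certifies an error of at most $\varsigma D^3/l^3$, so the task is to show that $\sigma$ and $\varsigma$ stay bounded.
\begin{enumerate}
\item Lemma~\ref{lem:step} shows that \eqref{T1} and \eqref{T2} hold when $\sigma$ is large, and bounds the new gradient. Lemma~\ref{lem:worst} replaces it in the worst case.
\item Lemma~\ref{lem:acc} shows that \eqref{T3} holds when $\varsigma$ is large.
\item Theorems~\ref{thm:main} and~\ref{thm:worst} count the iterations.
\end{enumerate}

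\section{Probabilistic Iteration Complexity}\label{sec:prob}
Whatever the samples are, Phase~II maintains the inequality
\begin{equation}\label{inv}
\min\psi_l\ge A_lf(\bar\x_l).
\end{equation}
Indeed, it reads $0\ge0$ for $l=0$, it is checked at each acceptance, and it survives an increase of $\varsigma$. Phase~I never lowers $\sigma$, so its last step satisfies $m(\s;\x_0,\sigma_0)\le m(\s;\x_0,\sigma)\le f(\x_0)$, and \eqref{level} gives $\|\bar\x_0-\x^\star\|\le D$. By convexity, $\psi_l(\x^\star)\le A_lf^\star+\varsigma D^3/6$. Together with \eqref{inv}, this yields
\begin{equation}\label{rate}
f(\bar\x_l)-f^\star\le\frac{\varsigma D^3}{l(l+1)(l+2)}\qquad(l\ge1).
\end{equation}

The two lemmas below, proved in Appendix~\ref{app:prob}, control the parameters. Put
\begin{equation}\label{const}
\sigma^\star=\frac{\bar\rho}2+\kappa_\theta+\eta,\qquad
\bar\sigma=\max\{\sigma_0,\gamma_2\sigma^\star\},\qquad
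M=\frac{\bar\rho+L+3\bar\sigma}2+\kappa_\theta+2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\s$ be a trial step computed from an accurate sample.
\begin{enumerate}
\item[(a)] If $\sigma\ge\sigma^\star$, then \eqref{T1} and \eqref{T2} hold.
\item[(b)] In Phase~II, if $\sigma\le\bar\sigma$, then $\|\nabla f(\y+\s)\|\le M\|\s\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:acc}
Suppose that a trial step in Phase~II satisfies \eqref{T2} and $\|\nabla f(\y+\s)\|\le M\|\s\|^2$, where $M$ is any positive number. If $\varsigma\ge8M^3/\eta^2$, then \eqref{T3} holds.
\end{lemma}

To state the main theorem, let $\bar\varsigma=\max\{\varsigma_0,8\gamma_3M^3/\eta^2\}$ and
\begin{equation}\label{count}
J=\Big\lfloor\log_{\gamma_1}\frac{\bar\sigma}{\sigma_{\min}}\Big\rfloor,\quad
K=\Big\lfloor\log_{\gamma_3}\frac{\bar\varsigma}{\varsigma_0}\Big\rfloor,\quad
N=\Big\lceil\Big(\frac{\bar\varsigma D^3}\epsilon\Big)^{1/3}\Big\rceil,\quad
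T^\star=1+(1+J)N+K .
\end{equation}
Among $J$, $K$ and $N$, only $N$ depends on $\epsilon$, so $T^\star=\OCal(\epsilon^{-1/3})$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta_0\in(0,1)$, and run Algorithm~\ref{alg} with either sampling scheme for $T\ge T^\star$ iterations. Suppose that $\sum_{k=1}^T\delta_k^2\le2\delta_0$, which holds for every $T$ if $\delta_k=\delta_0/k$. Then, with probability at least $1-\delta_0$, either the algorithm stops early or
\[
f(\x_{out})-f^\star\le\epsilon .
\]
In both cases $\x_{out}$ is $\epsilon$-optimal, and for $\tau=0$ the displayed inequality holds in both cases.
\end{theorem}

\begin{proof}
The $T$ iterations use at most $T$ samples. By Lemma~\ref{lem:sample}, given the past, the $k$-th one is inaccurate with probability at most $\delta_k^2/2$. So all are accurate with probability at least $1-\delta_0$. Assume this. Assume also that there is no early stop, since an early stop returns a point with $\|\nabla f\|^2\le\tau$, which is a minimizer if $\tau=0$.

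By Lemma~\ref{lem:step}(a), $\sigma$ is raised only when $\sigma<\sigma^\star$. Hence $\sigma\le\bar\sigma$ throughout. Since $\sigma\ge\sigma_{\min}$ and only an acceptance can lower it, there are at most $J$ raises for each value of $l$, where Phase~I is counted with $l=0$.

By Lemmas~\ref{lem:step}(b) and~\ref{lem:acc}, a rejection occurs only when $\varsigma<8M^3/\eta^2$. Hence $\varsigma\le\bar\varsigma$ throughout, and there are at most $K$ rejections.

One iteration completes Phase~I, and every other one ends in a raise, a rejection or an acceptance. If the final $l$ were less than $N$, we would have $T\le1+JN+K+(N-1)<T^\star$. So $l\ge N$, and \eqref{rate} gives $f(\x_{out})-f^\star\le\bar\varsigma D^3/N^3\le\epsilon$.
\end{proof}

To conclude the section, we compare this statement with Theorem~4.5 of \citet{CJLZ}.

\textbf{Iteration count.} Their constants $\bar\sigma_2^P$, $\bar\varsigma^P$ and $C^P$ satisfy, by definition,
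\[
\bar\sigma_2^P\ge\max\{\bar\sigma,2\},\qquad
\bar\varsigma^P\ge8\eta^{-2}\big(\tfrac{\bar\rho}2+L+\kappa_\theta+2\bar\sigma_2^P+1\big)^3,\qquad
C^P\ge\gamma_3\bar\varsigma^PD^3 .
\]
By the first inequality, the expression being cubed is at least $M$. Hence $J\le\log_{\gamma_1}(\bar\sigma_2^P/\sigma_{\min})$, and $K$ is either zero or at most the bound on updates of $\varsigma$ in their Lemma~4.3. Both counts charge one iteration for each such update. Also $N\le\lceil(C^P/\epsilon)^{1/3}\rceil$ when $\varsigma_0\le\gamma_3\bar\varsigma^P$, which their proof assumes tacitly. So $T^\star$ is term by term no larger than their count.

\textbf{Confidence parameters.} Their proof takes a per-sample failure probability of order $\delta_0/T$, and $\delta_k=\delta_0/T$ meets our hypothesis. Their description of the method uses $\delta_k=\delta_0\epsilon^{1/3}$. This meets our hypothesis when $T\delta_0\epsilon^{2/3}\le2$, and so for all small $\epsilon$ when $T=\OCal(\epsilon^{-1/3})$. The choice $\delta_k=\delta_0/k$ works for every $\epsilon$, needs no knowledge of $T$, and gives sample sizes of the same order.

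\textbf{The original inner loop.} If $\varsigma_0\ge8M^3/\eta^2$, then \eqref{T3} never fails while the samples are accurate. In that case the correction is never used, and the theorem also holds with the original loop.

\section{Worst-Case Iteration Complexity}\label{sec:worst}
We now take $\tau=\epsilon$ and assume nothing about the accuracy of the samples. Replace \eqref{const} by
\begin{equation}\label{constW}
\sigma^\star=\max\Big\{\frac{20(L+1)^2}{(1-\kappa_\theta)\sqrt\epsilon},\ 2(\kappa_\theta+\eta)\Big\},\qquad
\bar\sigma=\max\{\sigma_0,\gamma_2\sigma^\star\},\qquad M=2\bar\sigma ,
\end{equation}
and define $\bar\varsigma$ and the quantities in \eqref{count} from these values.

\begin{lemma}\label{lem:worst}
With $\tau=\epsilon$ and the constants \eqref{constW}, statements (a) and (b) of Lemma~\ref{lem:step} hold for every sample.
\end{lemma}

\begin{theorem}\label{thm:worst}
Let $\tau=\epsilon$. Whatever samples are drawn, Algorithm~\ref{alg} produces an $\epsilon$-optimal point within $T^\star=\OCal(\epsilon^{-5/6}\log(\epsilon^{-1}))$ iterations.
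\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses accuracy and \eqref{const} only through Lemma~\ref{lem:step}, so by Lemma~\ref{lem:worst} it applies to every run. Now $\bar\sigma=\OCal(\epsilon^{-1/2})$ and $\bar\varsigma=\OCal(\epsilon^{-3/2})$. Hence $N=\OCal(\epsilon^{-5/6})$, while $J$ and $K$ are $\OCal(\log(\epsilon^{-1}))$ as $\epsilon\to0$.
\end{proof}

Theorem~5.5 of \citet{CJLZ} states this order of complexity under the additional assumption that every $f_j$ is convex.

\section{Concluding Remarks}
The high-probability bound rests on the identity \eqref{idea} and on one step of Nesterov's argument. The sign of the Hessian error bounds the regularization parameter, and its size enters only the constant $M$. The finite-sum structure serves only to produce a matrix satisfying \eqref{Hbound} and \eqref{sign}, so the proof applies to any Hessian estimator with these two properties.

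\appendix

\section{Proofs in Section~\ref{sec:prob}}\label{app:prob}
Here and in Appendix~\ref{app:worst}, we write $r=\|\s\|>0$ and $\g=\nabla f(\y+\s)$.

\paragraph{Proof of Lemma~\ref{lem:step}:}
The precise form of \eqref{idea} is
\begin{equation}\label{key}
\g=-E\s-\sigma r\s+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le\big(\tfrac{\bar\rho}2+\kappa_\theta\big)r^2 ,
\end{equation}
where $\boldsymbol\xi=[\g-\nabla f(\y)-\nabla^2f(\y)\s]+\nabla m(\s)$ is bounded by \eqref{taylor} and Condition~\ref{cond}.

(a) Let $\sigma\ge\sigma^\star$. Since $\s^\top E\s\ge0$, \eqref{taylor} and \eqref{key} give, respectively,
\[
m(\s)-f(\y+\s)\ge\big(\tfrac\sigma3-\tfrac{\bar\rho}6\big)r^3>0,\qquad
-\s^\top\g\ge\big(\sigma-\tfrac{\bar\rho}2-\kappa_\theta\big)r^3\ge\eta r^3 .
\]

(b) We have $4\hat\epsilon\le(L+\bar\sigma+4)r$. For $r\ge1$ this holds because $\hat\epsilon\le1$. For $r<1$ it holds because, by Condition~\ref{cond} and \eqref{Hbound},
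\[
4\hat\epsilon\le\|\nabla f(\y)\|\le(L+1)r+(\bar\sigma+\kappa_\theta)r^2 .
\]
Taking norms in \eqref{key} now gives $\|\g\|\le2\hat\epsilon r+(\bar\sigma+\frac{\bar\rho}2+\kappa_\theta)r^2\le Mr^2$. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lem:acc}:}
Any vectors $\bu$ and $\bv$ satisfy
\[
(\|\bu\|\bu-\|\bv\|\bv)^\top(\bu-\bv)=\tfrac12(\|\bu\|+\|\bv\|)\big(\|\bu-\bv\|^2+(\|\bu\|-\|\bv\|)^2\big)\ge\tfrac12\|\bu-\bv\|^3 .
\]
Let $\z=\argmin\psi_l$ and $\w\in\br^d$. Taking $\bv=\z-\bar\x_0$ and $\bu=\bv+t\w$ gives $\w^\top\nabla\psi_l(\z+t\w)\ge\frac\varsigma4t^2\|\w\|^3$ for $t>0$. Integrate over $[0,1]$, and then use \eqref{inv} and the convexity of $f$ at the candidate $\x=\y+\s$:
\[
\psi_l(\z+\w)\ge\psi_l(\z)+\tfrac\varsigma{12}\|\w\|^3\ge A_l\big[f(\x)+(\bar\x_l-\x)^\top\g\big]+\tfrac\varsigma{12}\|\w\|^3 .
\]
Put $a=A_{l+1}-A_l=(l+1)(l+2)/2$, so that $A_l\bar\x_l+a\z=A_{l+1}\y$. Adding $a[f(\x)+(\z+\w-\x)^\top\g]$ to both sides, we obtain
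\begin{align*}
\psi_{l+1}(\z+\w)-A_{l+1}f(\x)&\ge-A_{l+1}\s^\top\g+a\,\w^\top\g+\tfrac\varsigma{12}\|\w\|^3\\
&\ge\eta A_{l+1}r^3-aMr^2\|\w\|+\tfrac{2M^3}{3\eta^2}\|\w\|^3 .
\end{align*}
Let $p=\sqrt{2a}\,r$ and $q=M\|\w\|/\eta$. Since $6A_{l+1}=2a(l+3)\ge(2a)^{3/2}$, the last line is at least
\[
\tfrac\eta6(p^3-3p^2q+4q^3)=\tfrac\eta6(p-2q)^2(p+q)\ge0 .
\]
As $\w$ was arbitrary, \eqref{T3} holds. \hfill$\Box$

\section{Proofs in Section~\ref{sec:worst}}\label{app:worst}

\paragraph{Proof of Lemma~\ref{lem:worst}:}
Let $\Lambda=L+1$, which bounds both $\|H\|$ and the Lipschitz constant of $\nabla f$. Since $\g+\sigma r\s=[\g-\nabla f(\y)]-H\s+\nabla m(\s)$, we have
\begin{equation}\label{keyW}
\|\g+\sigma r\s\|\le2\Lambda r+\kappa_\theta r^2,\qquad m(\s)-f(\y+\s)\ge\tfrac\sigma3r^3-\Lambda r^2 ,
\end{equation}
where the second inequality uses $f(\y+\s)\le f(\y)+\s^\top\nabla f(\y)+\frac\Lambda2r^2$. The algorithm did not stop at $\y$, so Condition~\ref{cond} gives
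\[
(1-\kappa_\theta)\sqrt\epsilon<(1-\kappa_\theta)\|\nabla f(\y)\|\le\Lambda r+\sigma r^2 .
\]
If $\sigma r<4\Lambda$, the right-hand side is less than $5\Lambda r$, and then $\sigma^\star r>4\Lambda$ by \eqref{constW}. So in every case $4\Lambda\le\max\{\sigma,\sigma^\star\}\,r$. We insert this into \eqref{keyW}.

(a) If $\sigma\ge\sigma^\star$, then $m(\s)-f(\y+\s)\ge\sigma r^3/12>0$ and $-\s^\top\g\ge(\sigma/2-\kappa_\theta)r^3\ge\eta r^3$.

(b) If $\sigma\le\bar\sigma$, then $\|\g\|\le(\frac32\bar\sigma+\kappa_\theta)r^2\le2\bar\sigma r^2$, because $2\kappa_\theta\le\sigma^\star\le\bar\sigma$. \hfill$\Box$

\section{Proofs in Sections~\ref{sec:pre} and~\ref{sec:method}}

\paragraph{Proof of Lemma~\ref{lem:sample}:}
This is the standard Laplace transform argument. We use three known facts.
\begin{enumerate}
\item[(i)] A real random variable $Y\in[-B,B]$ satisfies $\EE e^{\theta Y}\le\exp(\theta\,\EE Y+\theta^2B^2/2)$ for all real $\theta$ \citep{H63}.
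\item[(ii)] Independent bounded random symmetric matrices satisfy $\EE\tr\exp(\sum_iY_i)\le\tr\exp(\sum_i\log\EE e^{Y_i})$ \citep[Lemma~3.4]{T12}.
\item[(iii)] For a sum of uniform draws from a finite family of matrices, the expectation of a convex function is no larger without replacement than with replacement (\citealp[Theorem~4]{H63}; \citealp{GrN}).
\end{enumerate}
Let $b=|\SCal|$ and $G=\nabla^2f(\y)$, and let $X$ be one summand in \eqref{sample}. Let $c$ be the affine function that agrees with $e^{\theta t}$ at $t=\pm B$. On $[-B,B]$ we have $e^{\theta t}\le c(t)\le\exp(\theta t+\theta^2B^2/2)$, by convexity and by (i) for the variable with values $\pm B$ and mean $t$. Hence
\[
\EE e^{\theta X}\preceq c(G)\preceq\exp\big(\theta G+\tfrac12\theta^2B^2\BI\big).
\]
The logarithm is operator monotone, so $\log\EE e^{\theta X}\preceq\theta G+\frac12\theta^2B^2\BI$. Apply (ii) to $b$ independent copies of $\theta X$ and the constant matrix $-b\theta G$. Since $\tr\exp$ is monotone,
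\[
\EE\tr\exp\big(b\theta(\tilde H-G)\big)\le d\,e^{b\theta^2B^2/2}.
\]
Since $\tr\exp$ is convex, (iii) extends this to sampling without replacement. Markov's inequality with $\theta=\pm\hat\epsilon/B^2$ bounds the probability that $\|\tilde H-G\|>\hat\epsilon$ by $2d\exp(-b\hat\epsilon^2/(2B^2))\le\delta^2/(2d)$. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:loop}:}
Let $f$ be the $C^2$ function with $f(x)=-x$ for $x\le1$ and $f''(x)=6000\min\{x-1,1\}$ for $x\ge1$. Thus
\[
f(x)=-x+1000(x-1)^3\qquad(1\le x\le2).
\]
Assumption~\ref{ass} holds, $f^\star=-1-2/(3\sqrt{3000})<-1.01$, and $\tilde H$ is always exact. Take $\sigma_0=\sigma_{\min}=5/6$, $\varsigma_0=9/8$, $\eta=1/10$ and $x_0=-(\sqrt{31}-1)/5$. The other parameters are arbitrary.

In Phase~I, $H=1/3$, and the step solves $s/3+5s^2/6=1$. So $s=-x_0$, the test \eqref{T1} holds, and $\bar x_0=0$. Since $f(\bar x_0)=0$, the constant in the printed auxiliary model vanishes. Both Phase~II tolerances below equal $\epsilon^I=1/6$ under either indexing. So the conventions of Section~\ref{sec:alg} play no role.

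At the base point $y=0$, the step solves $s/6+5s^2/6=1$. So $s=1$, the test \eqref{T2} holds, and $\bar x_1=1$. The function $\psi_1(z)=-z+\frac3{16}|z|^3$ has its minimum $-8/9\ge f(1)$ at $z=4/3$. Thus \eqref{T3} holds, and the next base point is $y=5/4$.

There the step satisfies $0<-s<f'(y)/f''(y)=186.5/1500<1/8$, so $\bar x_2\in(9/8,5/4)$. On this interval $f'>45$ and $f>0$. Hence \eqref{T2} holds, and the printed method keeps $\bar x_2$. But for \emph{every} $\varsigma$, convexity gives
\[
\min\psi_2\le\psi_2(0)\le A_2f(0)=0<A_2f(\bar x_2),
\]
so the loop that increases $\varsigma$ never ends. Every iterate and base point has $|f'|\ge1$ and $f\ge-1$, so none is $\epsilon$-optimal for $\epsilon<0.01$, and there is no early stop. \hfill$\Box$

\end{document}
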